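# DARL: No-Regret Drift Control of Unknown Elliptic Diffusions with Arbitrary Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a system driven by uncontrolled factors can be learned without a correct model of the factors or of their effect. The state is a continuously observed, uniformly elliptic diffusion of fixed dimension. Its drift and payoff are bounded, its volatility is uncontrolled and smooth in the state, and actions enter through finitely many known features. The factor path is independent of the state noise but otherwise arbitrary, so an adversary may change all unknown coefficients in every episode.

We propose DARL (drift-audited RL), which scores each policy by a performance estimate plus a drift statistic. Against any finite policy class $\Pi$, its regret over $n$ episodes is $O(n^{1-c}\log^c|\Pi|)$. The exponent $c>0$ depends only on the state dimension, the number of action features and the coefficient bounds. In contrast, learners that ignore the state path can need $\Omega(|\Pi|)$ episodes, and learners that fix their data collection in advance can need $|\Pi|^{1-o(1)}$. No learner achieves $c>1/4$. The guarantee is statistical: DARL enumerates $\Pi$.

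## 1. Introduction

We consider episodic control of a system that is moved partly by an agent and partly by factors outside the agent's influence, such as economic indices or weather. The controlled state is often low-dimensional. The factors can be numerous, non-Markovian and nonstationary.

Two approaches are common. Reinforcement learning (RL) tunes a policy on realized payoffs, which requires no model but many episodes. Stochastic control calibrates a stochastic differential equation (SDE) and solves it, which saves data but relies on the model.

Geng et al. proposed CARL, which optimizes a performance objective and a drift-prediction objective together. Their error bound assumes a correct model and local strong concavity, and it contains the gap between a local and a global optimum. Robustness to a wrong model is supported by simulation. This leaves the motivating question open. *Can a learner that uses both payoffs and drift information be sample-efficient with no correct model, when neither classical approach is?*

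General RL theory suggests that it cannot. Competing with an arbitrary policy class can take exponentially many episodes in the horizon (Jia et al., 2023). The same holds for small state spaces when the transitions change between episodes (Kwon et al., 2021; Liu et al., 2022). Our problem has both difficulties, and a continuum of decision times.

We show that the answer is yes for drift control of uniformly elliptic diffusions (Assumption 3.1).

- **Upper bound.** DARL has regret $O(n^{1-c}\log^c|\Pi|)$ for every factor sequence, with no realizability assumption (Theorem 5.1). For i.i.d. factors, $\mathrm{poly}(1/\epsilon)\log|\Pi|$ episodes give error $\epsilon$ (Corollary 5.2).
- **Lower bounds.** Learning from payoffs alone, and fitting any model to data collected by a fixed design, can each need exponentially more episodes. This holds for a scalar state and i.i.d. factors (Theorem 5.3).

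DARL does not cover action-dependent volatility or noiseless state coordinates. Its exponent depends on the state dimension, and we do not determine the best one. Appendix A discusses related methods and the ideas we borrow.

## 2. Background

This section sets up the problem and defines two restricted kinds of learner (Sections 2.1 and 2.2). Section 2.3 outlines how DARL improves on both.

**Episodic Control with Factors** There are $n$ episodes, each on the time interval $[0,1]$. Before episode $i$, an adversary who has seen all earlier episodes fixes a factor path $y_i$, which is revealed as time passes. The learner runs a *strategy*, which selects the action $A_t$ from the factors and states seen so far and a private random seed. It observes the state path $S$ and a payoff $R_i\in[-1,1]$.

A *policy* is a strategy of the measurable form $A_t=\pi(t,S_t,y)$. It may use the whole past of $y$. Let $V_y(\pi)$ be its expected payoff. For a finite class $\Pi$, the regret is

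$$\mathrm{Reg}_n=\max_{\pi\in\Pi}\sum_{i=1}^nV_{y_i}(\pi)-\sum_{i=1}^nR_i .$$

When the $y_i$ are i.i.d., put $J(\pi)=\mathbb E\,V_y(\pi)$. A learner then outputs a strategy $\hat\pi$, not necessarily in $\Pi$. Its *error* is $\max_\Pi J-\mathbb EJ(\hat\pi)$.

### 2.1. Learning from Payoffs

A learner is **payoff-only** if its training actions and its choice of output depend only on the factors, the payoffs, its past actions and its seed. Policy gradient without a critic is payoff-only whenever the policies being trained ignore the state.

### 2.2. Calibration Followed by Control

A learner is **fixed-design** if it selects its $n$ training strategies before seeing any data. Each strategy may react within its own episode, and the data may be processed in any way. This includes fitting an arbitrary model to logged episodes and then solving it.

### 2.3. Combining the Two

DARL predicts the payoff of an untried policy by regression on the policies it currently favors. The prediction fails when the untried policy moves the state in a way the regression does not explain. Such a failure is visible in the state increments, so DARL measures it and adds it to the policy's score.

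## 3. Factor Models without Realizability

We state the model in Section 3.1 and give examples in Section 3.2.

### 3.1. Modeling

Given the factor path $y$, the state $S_t\in\mathbb R^d$ and the payoff satisfy

$$dS_t=f(t,S_t,y,A_t)\,dt+\sigma(t,S_t,y)\,dW_t,\qquad S_0=0,\qquad R=r(S_1,y).\tag{1}$$

Here $W$ is a $d$-dimensional Brownian motion independent of $y$ and of earlier episodes. Solutions are weak, defined from the driftless equation by Girsanov's theorem.

**Assumption 3.1.** The functions $f,\sigma,r$ are measurable and unknown. For known $d,K,B$:

1. $|f|\le B$ and $|r|\le1$.
2. $B^{-1}I\preceq\sigma\sigma^\top\preceq BI$, and the first two $s$-derivatives of $\sigma$ exist and are bounded by $B$.
3. Actions are vectors $a\in[-1,1]^K$ with $\sum_ja_j=1$. The unit vectors $e_1,\dots,e_K$ are actions, and $f(\cdot,a)=\sum_ja_jf(\cdot,e_j)$.

No regularity in $y$ is assumed. Since $y$ can encode the episode number, all coefficients may change arbitrarily between episodes. Below, $C$ and $c$ are positive constants that depend only on $(d,K,B)$ and may vary from line to line.

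### 3.2. Examples

**Finite Actions** Any bounded drift with $K$ actions satisfies item 3 after the actions are renamed $e_1,\dots,e_K$.

**Continuous Actions** Suppose the drift is a polynomial of known degree in an action from a compact set, with arbitrary unknown coefficients. A barycentric spanner of the monomials (Awerbuch & Kleinberg, 2008) puts it in the form of item 3.

**Latent Factors** The coefficients may depend on $X_t=\phi(y_t)$ for an unknown map $\phi$, as in Geng et al. We need neither a class containing $\phi$ nor an SDE for $X$.

## 4. Drift-Audited RL

We construct a performance estimate (Section 4.1) and a drift statistic (Section 4.2). Section 4.3 joins them, and Section 4.4 gives the algorithm. We fix one episode and suppress $y$. Proofs are in Appendix C.

### 4.1. Policy Learning

Write $z=(t,s)$ and $z_0=(0,0)$. For two points $z,z'$ let $\tau=t'-t$, and let $g_a(z,z')$ be the $N(0,a\tau I)$ density at $s'-s$. All kernels are zero for $\tau\le0$. With $\Lambda=\Lambda(d,B)$ from Lemma B.1, define

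$$\kappa=\tau^{-3/4}g_{2\Lambda},\qquad \nu_k(dz_1\cdots dz_k)=(1-t_k)^{-3/4}\prod_{i=1}^k\kappa(z_{i-1},z_i)\,dz_i .$$

We represent a policy by

$$\Phi(\pi)=(\Phi_k(\pi))_{k\ge0}\in\bigoplus_{k\ge0}L^2\big(\nu_k;(\mathbb R^K)^{\otimes k}\big),\qquad \Phi_0=1,\quad \Phi_k(\pi)=\pi(z_1)\otimes\cdots\otimes\pi(z_k).$$

The learner knows $\Phi$ once the episode ends. We extend functions of a policy linearly to $v\in\mathbb R^\Pi$. For example, $V(v)=\sum_\pi v(\pi)V(\pi)$.

Given a distribution $\mu$ on $\Pi$ and $\eta\in(0,1]$, let $\Sigma=\mathbb E_{\pi\sim\mu}\Phi(\pi)\Phi(\pi)^*$. Define the regression weights and the *residual* of $\pi$ by

$$w(\pi,\pi')=\langle\Phi(\pi),(\Sigma+\eta I)^{-1}\Phi(\pi')\rangle,\qquad v_\pi=\mathbf 1_\pi-\sum_{\pi'}\mu(\pi')w(\pi,\pi')\mathbf 1_{\pi'} .$$

If the learner runs $\pi'\sim\mu$ and receives $R$, then

$$\mathbb E[w(\pi,\pi')R]=V(\pi)-V(v_\pi).\tag{2}$$

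**Lemma 4.1.** We have $|w|\le C/\eta$, $\|\Phi(v_\pi)\|\le C$, and $\mathbb E_{\pi\sim\mu}\Phi(v_\pi)\Phi(v_\pi)^*\preceq\eta I$.

The bias $V(v_\pi)$ can be of order one for a policy of small weight. The next step controls it.

### 4.2. Drift Auditing

Let $\alpha(z)=K^{-1}\sum_jf(z,e_j)$ be the average drift, and let $u^\pi(z)=f(z,\pi(z))-\alpha(z)$. Write $\bar{\mathbb E}$ for expectation under the diffusion with drift $\alpha$.

Fix an integer resolution $L\ge3$. A *cell* of level $l\ge0$ is a dyadic cube of side $2^{-l}$ in $[0,1)\times\mathbb R^d$. A *box* $\beta$ of order $k$, where $0\le k\le L/\log L$, consists of coordinates $j_1,\dots,j_k\in[d]$ and cells $\Omega_1,\dots,\Omega_k\subset[0,1)\times[-L,L)^d$. The levels must sum to at most $2L$, and the time intervals of the cells must be disjoint and increasing. Define

$$Z_\beta(\pi)=\prod_{i=1}^k\int_0^1\mathbf 1_{\Omega_i}(t,S_t)\,u^\pi_{j_i}(t,S_t)\,dt,\qquad Q(v)=\sum_\beta\bar{\mathbb E}\big[Z_\beta(v)^2\big].$$

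Thus $Q(v_\pi)$ is the squared error made when the weights $w$ are used to predict the drift of $\pi$. It bounds the bias for every policy, and it is small on average.

**Lemma 4.2.** For every $v$, $\;|V(v)|\le C2^{-cL}\|\Phi(v)\|+2^{CL}Q(v)^{1/2}$.

**Lemma 4.3.** $\mathbb E_{\pi\sim\mu}Q(v_\pi)\le2^{CL}\eta^{1/(4d+4)}$.

Because the environment never repeats, $Q$ must be estimated from one trajectory. In an *audit episode*, the learner draws a fresh uniform action from $\{e_1,\dots,e_K\}$ at each multiple of $h$, where $1/h$ is an integer. For a policy $\pi$, a cell $\Omega$ and a coordinate $j$, it records

$$N(\pi,\Omega,j)=\int_0^1\mathbf 1_\Omega(t,S_t)\big(K\,\pi(t,S_t)\cdot A_t-1\big)\,dS^j_t .$$

Given $\beta,\pi,\pi'$, let $N_1,\dots,N_{2k}$ list the variables $N(\pi,\Omega_i,j_i)$ and $N(\pi',\Omega_i,j_i)$. Let $\hat Z_\beta(\pi,\pi')$ be the coefficient of $x_1\cdots x_{2k}$ in

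$$\mathcal E(x)=\exp\Big(\sum_ix_iN_i-\tfrac12\sum_{i,i'}x_ix_{i'}\langle N_i,N_{i'}\rangle\Big),$$

where the brackets denote quadratic covariation. For $k=0$, both $Z_\beta$ and $\hat Z_\beta$ equal one. Put

$$\hat Q(v)=\sum_\beta\sum_{\pi,\pi'}v(\pi)v(\pi')\hat Z_\beta(\pi,\pi').$$

**Lemma 4.4.** In an audit episode, $\hat Q(v)$ is a function of the observations, and

$$|\mathbb E\hat Q(v)-Q(v)|\le2^{CL}\|v\|_1^2\,h^c,\qquad \mathbb E\hat Q(v)^2\le2^{CL}\|v\|_1^4 .$$

### 4.3. Joint Learning Objective

DARL audits with probability $\varepsilon$ and otherwise runs $\pi'\sim\mu$. Every policy receives the score

$$\hat H(\pi)=\begin{cases}w(\pi,\pi')R/(1-\varepsilon)&\text{if }\pi'\text{ was run},\\ (\lambda/\varepsilon)\,\mathrm{clip}_{[-\Theta,\Theta]}\,\hat Q(v_\pi)&\text{in an audit episode}.\end{cases}\tag{3}$$

Its mean is approximately

$$\underbrace{V(\pi)-V(v_\pi)}_{\text{predicted performance}}+\lambda\underbrace{Q(v_\pi)}_{\text{unexplained drift}} .$$

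CARL subtracts its prediction error. DARL adds it, so a policy with unexplained drift gains weight until its payoff is measured.

### 4.4. Algorithm

**Algorithm 1** Drift-Audited RL (DARL)

1. **Input:** $\Pi$ and parameters $L,\varepsilon,\lambda,\eta,h,\Theta,\gamma$ (set in Appendix C.7).
2. Let $\mu_1$ be uniform on $\Pi$.
3. **For** $i=1,\dots,n$:
   - With probability $\varepsilon$, run an audit episode. Otherwise run $\pi'\sim\mu_i$.
   - Compute the scores $\hat H_i$ from (3), using $y_i$ and $\mu_i$.
   - Set $\mu_{i+1}(\pi)\propto\mu_i(\pi)\exp(\gamma\hat H_i(\pi))$.
4. **Return** $\hat\pi\sim n^{-1}\sum_{i\le n}\mu_i$.

## 5. Theoretical Analysis

We first bound the regret of DARL (Section 5.1). We then show that neither restricted kind of learner can match it (Section 5.2).

### 5.1. Regret for Arbitrary Factors

**Theorem 5.1.** Under Assumption 3.1, there are $C,c>0$, depending only on $(d,K,B)$, with the following property. Let $\Pi$ be finite, $n\ge1$, $\delta\in(0,1]$ and $\ell=\log(2|\Pi|/\delta)$. For every adversary, with probability at least $1-\delta$, DARL satisfies

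$$\mathrm{Reg}_n\le C\,n^{1-c}\,\ell^{\,c}.$$

**Corollary 5.2.** If the factor paths are also i.i.d., then DARL with $\delta=1$ has error at most $C(\log(2|\Pi|)/n)^c$.

The dimension, memory and speed of the factors do not enter these bounds. The class $\Pi$ need not contain a good policy, and its members may be discontinuous and switch arbitrarily fast.

The results extend to parametric classes. By Girsanov's theorem and Pinsker's inequality, $|V_y(\pi)-V_y(\pi')|\le C\sup|\pi-\pi'|$. Hence an infinite class can be replaced by a $1/n$-net in the supremum norm, whenever a finite net exists.

### 5.2. Limits of Either Approach Alone

**Theorem 5.3.** Take $d=1$, two actions, $\sigma=1$, $B=2$, a known payoff function and i.i.d. factors. There are absolute constants $c_0,M_0>0$ such that the following hold.

(a) For each $M\ge M_0$, there is a class of $M$ state-independent policies for which every payoff-only learner with $n\le M/16$ has error at least $c_0$ in some environment.

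(b) For each $M\ge M_0$, there is a class of $2M$ policies for which every fixed-design learner with $n\le c_0Me^{-3\sqrt{\log M}}$ has error at least $c_0$ in some environment.

(c) For each $n$, there is a class of at most $\sqrt n/c_0$ policies for which every learner has error at least $c_0n^{-1/4}$ in some environment.

In the environments of (a) and (b), DARL reaches error below $c_0$ in $O(\log M)$ episodes. So an efficient learner must both read the state path and let its observations determine what it runs next. Part (c) shows that the exponent $c$ cannot exceed $1/4$.

Part (b) rests on a failure of identification. A state that reinforces its own motion can have the same law as a state driven by a hidden trend. The two differ once the agent pushes persistently, but the agent must first learn which policy produces a persistent push.

## 6. Conclusion

For drift control of elliptic diffusions, joining payoffs with drift information gives no-regret learning under arbitrary factors, with logarithmic dependence on the policy class. Payoff-only and fixed-design learners can be exponentially worse. The optimal exponent, computational efficiency and controlled volatility remain open.

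## References

Auer, P., Cesa-Bianchi, N., Freund, Y., Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

Awerbuch, B., Kleinberg, R. Online linear optimization and adaptive routing. *JCSS*, 2008.

Bartlett, P., et al. High-probability regret bounds for bandit online linear optimization. *COLT*, 2008.

Chatterji, N., Pacchiano, A., Bartlett, P. Online learning with kernel losses. *ICML*, 2019.

Dani, V., Hayes, T., Kakade, S. The price of bandit information for online optimization. *NeurIPS*, 2007.

Geng, S., Nassif, H., Kuang, Z., Reppen, M., Sircar, R. CARL: Control-augmented reinforcement learning for decision-making with stochastic factors. Manuscript.

Heckman, J. Heterogeneity and state dependence. In *Studies in Labor Markets*, 1981.

Iten, K., et al. Model-based reinforcement learning for control under time-varying dynamics. arXiv:2604.02260, 2026.

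Janson, S. *Gaussian Hilbert Spaces*. Cambridge, 1997.

Jia, Z., Li, G., Rakhlin, A., Sekhari, A., Srebro, N. When is agnostic reinforcement learning statistically tractable? arXiv:2310.06113, 2023.

Jin, T., et al. No-regret online reinforcement learning with adversarial losses and transitions. arXiv:2305.17380, 2023.

Krishnamurthy, A., Li, G., Sekhari, A. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.

Kwon, J., Efroni, Y., Caramanis, C., Mannor, S. RL for latent MDPs: Regret guarantees and a lower bound. *NeurIPS*, 2021.

Liu, Q., Wang, Y., Jin, C. Learning Markov games with adversarial opponents. arXiv:2203.06803, 2022.

Maran, D., Salaorni, D., Restelli, M. Learning in Markov decision processes with exogenous dynamics. arXiv:2603.02862, 2026.

Menozzi, S., Pesce, A., Zhang, X. Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. *J. Differential Equations*, 2021. arXiv:2006.07158.

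Mou, W. Continuous-time reinforcement learning: Ellipticity enables model-free value function approximation. arXiv:2602.06930, 2026.

Pla, C., Richard, H., Abeille, M., Perchet, V. Minimax PAC bounds for learning in exogenous contextual MDPs. arXiv:2606.25170, 2026.

Rogers, L. C. G., Pitman, J. Markov functions. *Ann. Probab.*, 1981.

Schlisselberg, O., Lancewicki, T., Mansour, Y. Online learning in MDPs with partially adversarial transitions and losses. arXiv:2602.09474, 2026.

Sinclair, S., et al. Hindsight learning for MDPs with exogenous inputs. *ICML*, 2023.

Smolyak, S. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.*, 1963.

Tang, Y., Valko, M., Munos, R. Taylor expansion policy optimization. *ICML*, 2020.

Wang, H., Zariphopoulou, T., Zhou, X. Y. Reinforcement learning in continuous time and space. *JMLR*, 2020.

Zanette, A. Exponential lower bounds for batch reinforcement learning. *ICML*, 2021.

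Zhao, R., et al. Sample and computationally efficient continuous-time reinforcement learning with general function approximation. arXiv:2505.14821, 2025.

# Appendix

## A. Related Methods

**RL with Exogenous Variables** Sinclair et al. (2023) and Maran et al. (2026) assume that the state's response to the factors is known. Pla et al. (2026) allow an unknown response, but use i.i.d. contexts and a simulator that can be queried at decision time. We see one trajectory per factor path.

**Adversarial and Agnostic RL** Existing guarantees for changing dynamics limit the amount of change (Jin et al., 2023; Iten et al., 2026), limit the number of adversarial steps (Schlisselberg et al., 2026), or reveal the opponent's policy (Liu et al., 2022). Agnostic policy learning stays hard under several kinds of resets (Krishnamurthy et al., 2025). Zanette (2021) separates batch from online RL under linear realizability.

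**Continuous-Time RL** Zhao et al. (2025) assume a realizable drift class. Mou (2026) is closest in spirit, since he identifies ellipticity as a substitute for the usual structural assumptions of RL. His bounds concern one fixed diffusion and include the approximation errors of value and advantage classes.

**Borrowed Ideas** Exponential weights with least-squares estimates comes from adversarial bandits (Auer et al., 2002; Dani et al., 2007; Chatterji et al., 2019), as does the use of a bonus to offset estimation error (Bartlett et al., 2008). Tang et al. (2020) expand values around a behavior policy. Wang et al. (2020) study the averaged dynamics of randomized actions. Our truncation by total level is that of Smolyak (1963), and $\hat Z_\beta$ is a Wick product (Janson, 1997). The identity in law used in Appendix D is classical (Rogers & Pitman, 1981). The confounding it produces is that between state dependence and heterogeneity (Heckman, 1981).

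The new ingredient is an observable drift statistic that bounds the regression bias for every policy and is small on average.

## B. Heat Kernel Estimates

Let $p^b(z,z')$ be the transition density of $dS=b\,dt+\sigma\,dW$. The symbol $\nabla$ means the gradient in the initial state $s$.

**Lemma B.1** (Menozzi et al., 2021, Theorem 1.2)**.** Under Assumption 3.1(2), there is $\Lambda=\Lambda(d,B)\ge1$ such that for every measurable $b$ with $|b|\le B$ and $0<\tau\le1$,

$$c\,g_{1/\Lambda}\le p^b\le Cg_\Lambda,\qquad|\nabla p^b|\le C\tau^{-1/2}g_\Lambda,\qquad|\nabla^2p^0|\le C\tau^{-1}g_\Lambda,\qquad|\nabla_{s'}p^0|\le C\tau^{-1/2}g_\Lambda .$$

The cited bounds are centered at a flow that moves points by at most $B\tau$. We have absorbed this shift into the constants.

Write $(F\star F')(z,z')=\int F(z,x)F'(x,z')\,dx$, integrating over time and space. We use the standard Duhamel formula

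$$p^{b'}=p^b+p^b\star\big((b'-b)\cdot\nabla p^{b'}\big).\tag{4}$$

It follows by applying the Itô–Krylov formula, along the $b$-diffusion, to the solution of the backward equation for $b'$. Lemma B.1 allows (4) to be differentiated in $s$.

From now on, put

$$p=p^\alpha,\qquad G=\nabla p,\qquad D(z)=\int G(z,(1,s'))\,r(s')\,ds'.$$

Then $p\le C\kappa$, $|G|\le C\kappa$ and $|D|\le C(1-t)^{-1/2}$.

**Lemma B.2.** On pairs with time gap at least $\tau$, the kernels $p$ and $G$ are jointly $c$-Hölder with constant $C\tau^{-C}$. The same holds for $D$ on $\{1-t\ge\tau\}$.

*Proof.* We treat one variable at a time. Lemma B.1 already makes $p$ Lipschitz in $s$.

*$G$ in $s$.* Use the bound on $\nabla p^0$ when $|s-\tilde s|\ge\sqrt\tau$, and the bound on $\nabla^2p^0$ otherwise. With $\tilde z=(t,\tilde s)$, this gives

$$|\nabla p^0(z,z')-\nabla p^0(\tilde z,z')|\le C|s-\tilde s|^{1/2}\big(\kappa(z,z')+\kappa(\tilde z,z')\big).$$

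Insert this into $G=\nabla p^0+\nabla p^0\star(\alpha\cdot G)$. The time singularities are integrable, so $G$ is $1/2$-Hölder in $s$.

*$p$ in $s'$.* Chapman–Kolmogorov at the middle time gives $|\nabla_{s'}\nabla p^0|\le C\tau^{-1}g_\Lambda$. The same argument now applies to $p=p^0+p\star(\alpha\cdot\nabla p^0)$, again with exponent $1/2$.

*$p$ in $t$.* We have $p(z,z')=\bar{\mathbb E}[p((t+\iota,S_{t+\iota}),z')\mid S_t=s]$, and $\bar{\mathbb E}[|S_{t+\iota}-s|\mid S_t=s]\le C\sqrt\iota$. Apply the Lipschitz bound in $s$.

*$p$ in $t'$.* Mollifying in $s'$ at scale $\rho$ changes $p$ by at most $C\tau^{-C}\rho^{1/2}$. The mollifier is $C\rho^{-d-1}$-Lipschitz, so moving $t'$ by $\iota$ changes the mollified density by at most $C\rho^{-d-1}\sqrt\iota$. Take $\rho=\iota^{1/(2d+3)}$.

*$G$ in the other variables.* A difference quotient of $p$ in $s$ with step $\rho$ is within $C\tau^{-C}\rho^{1/2}$ of $G$. A displacement of size $\iota$ changes this quotient by at most $C\tau^{-C}\iota^c/\rho$. Take $\rho=\iota^{c/2}$.

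*$D$.* Bound an increment of $G$ by the geometric mean of its Hölder and Gaussian bounds, and integrate in $s'$. ∎

## C. Extended Results for Theorem 5.1

### C.1. Definitions for Theorem 5.1

By the Dirichlet integral, $\nu_k$ has total mass

$$m_k=\Gamma(1/4)^{k+1}/\Gamma((k+1)/4)\le C^kk^{-k/4}.$$

With $k_0=\lfloor L/\log L\rfloor$, it follows that for each fixed $C'$,

$$(C'L)^{C'k_0}\le2^{CL},\qquad\sum_kC'^{\,k}m_k^{1/2}\le C,\qquad\sum_{k>k_0}C'^{\,k}m_k^{1/2}\le C2^{-cL}.\tag{5}$$

The number of boxes is at most $\sum_{k\le k_0}(2L+1)^kd^k(2L)^{dk}2^{2(d+1)L}\le2^{CL}$.

Let $U_k(\pi)=u^\pi(z_1)\otimes\cdots\otimes u^\pi(z_k)$. Since $u^\pi=\sum_j\pi_j\,(f(\cdot,e_j)-\alpha)$, the tensor $U_k(v)$ is pointwise a linear image of $\Phi_k(v)$, and

$$|U_k(v)|\le C^k|\Phi_k(v)|.\tag{6}$$

For a box $\beta$ of order $k\ge1$, let $F_{\beta,v}$ be the $(j_1,\dots,j_k)$ entry of $U_k(v)$ times the indicator of $\Omega_1\times\cdots\times\Omega_k$. Then

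$$Z_\beta(v)=\int_{t_1<\dots<t_k}F_{\beta,v}\big((t_i,S_{t_i})_{i\le k}\big)\,dt.\tag{7}$$

### C.2. Technical Lemmas for Theorem 5.1

**Lemma C.1.** For every $v$,

$$V(v)=\bar{\mathbb E}[r(S_1)]\sum_\pi v(\pi)+\sum_{k\ge1}\int p(z_0,z_1)\big\langle U_k(v),\,G(z_1,z_2)\otimes\cdots\otimes G(z_{k-1},z_k)\otimes D(z_k)\big\rangle\,dz .$$

*Proof.* Define $D^\pi$ like $D$, with drift $\alpha+u^\pi$. By (4),

$$V(\pi)=\bar{\mathbb E}r(S_1)+\int p(z_0,z)\,(u^\pi\cdot D^\pi)(z)\,dz,\qquad D^\pi(z)=D(z)+\int G(z,z')\,(u^\pi\cdot D^\pi)(z')\,dz'.$$

Iterate the second identity. The $k$-fold remainder is at most $C^km_k$, which tends to zero. Extend linearly in $v$. ∎

The expansion involves $G$, whereas the observed path is weighted by $p$. The next lemma converts one into the other.

**Lemma C.2.** For each $l\ge0$ there are $\mathbb R^d$-valued functions $T_l(z,z')$ and $D_l(z)$, bounded by $C2^l$, such that

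$$|G-pT_l|\le C2^{-cl}\kappa,\qquad|D-D_l|\le C2^{-cl}(1-t)^{-3/4}.$$

They are constant on pairs of level-$l$ cells and on level-$l$ cells, respectively. Moreover, $T_l$ vanishes unless the cell of $z$ lies entirely before the cell of $z'$ in time.

*Proof.* For $\tau>0$ let $\omega=\tau^{-1}\exp(|s'-s|^2/\tau)\ge1$. Lemma B.1 gives

$$|G|\le C\omega^{-1/(4\Lambda)}\kappa,\qquad|G|\le C\omega^C,\qquad\min(p,\kappa)\ge c\,\omega^{-C}.$$

Let $a\in(0,1)$ be small. Call a pair of level-$l$ cells *good* if it contains a pair $(z_*,z_*')$ with gap $\tau_*>0$ and $\omega\le2^{al}/4$. On a good pair set $T_l=(G/p)(z_*,z'_*)$. Elsewhere set $T_l=0$.

Outside good pairs, the first inequality gives $|G|\le C2^{-al/(4\Lambda)}\kappa$.

On a good pair, $\tau_*\ge4\cdot2^{-l}$. Hence every gap in the pair is at least $\tau_*/2$, the cells are ordered in time, and $\omega\le C2^{4al}$ throughout. Lemma B.2 then gives

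$$|T_l|\le C2^{Cal},\qquad |G-pT_l|\le C2^{Cal-cl}\kappa,$$

with constants independent of $a$. Choose $a$ small enough.

For $D$, repeat the argument with $\omega=(1-t)^{-1}$, replacing $p$ by $1$ and $\kappa$ by $(1-t)^{-3/4}$. ∎

### C.3. Proof of Lemma 4.1

We have $\|\Phi(\pi)\|^2\le\sum_kK^km_k\le C$, so $|w|\le C/\eta$. By definition, $\Phi(v_\pi)=\eta(\Sigma+\eta I)^{-1}\Phi(\pi)$. Its norm is at most $\|\Phi(\pi)\|$, and its second-moment operator is $\eta^2\Sigma(\Sigma+\eta I)^{-2}\preceq\eta I$. ∎

### C.4. Proof of Lemma 4.2

Put $\dot T_l=T_l-T_{l-1}$ and $\dot D_l=D_l-D_{l-1}$, with $T_{-1}=D_{-1}=0$. Substitute $G=\sum_lp\dot T_l$ and $D=\sum_l\dot D_l$ into Lemma C.1. The term with order $k$ and levels $\mathbf l=(l_1,\dots,l_k)$ is

$$\int\prod_{i=1}^kp(z_{i-1},z_i)\,\big\langle U_k(v),\ \dot T_{l_1}(z_1,z_2)\otimes\cdots\otimes\dot T_{l_{k-1}}(z_{k-1},z_k)\otimes\dot D_{l_k}(z_k)\big\rangle\,dz.\tag{8}$$

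Let $|\mathbf l|=\sum_il_i$. By Lemma C.2, (6) and Cauchy–Schwarz, the part of (8) over any set $E$ is at most

$$C^k2^{-c|\mathbf l|}\,\nu_k(E)^{1/2}\,\|\Phi(v)\|$$

in absolute value. We discard three contributions:

- Orders $k>k_0$, using (5).
- Levels $|\mathbf l|>L$, using $\sum_{|\mathbf l|>L}2^{-c|\mathbf l|}\le C^k2^{-cL/2}$.
- Points with some $s_i\notin[-L,L)^d$. By the Brownian maximal inequality, they have $\nu_k$-mass at most $Cm_ke^{-cL^2}$.

Together these contribute at most $C2^{-cL}\|\Phi(v)\|$.

At most $2^{CL}$ terms remain. In each, the second tensor in (8) is bounded by $C^k2^L$. It is constant when every $z_i$ ranges over one cell of level $\max(l_{i-1},l_i)$, where $l_0=0$. It vanishes unless these cells are ordered in time, and their levels sum to at most $2L$.

The product of the $p$'s is the joint density of $S_{t_1},\dots,S_{t_k}$. By (7), each remaining term is therefore a combination of the numbers $\bar{\mathbb E}Z_\beta(v)$ with coefficients at most $C^k2^L$. The order-zero term of Lemma C.1 corresponds to the empty box. Since there are at most $2^{CL}$ boxes and $|\bar{\mathbb E}Z_\beta(v)|\le Q(v)^{1/2}$, the lemma follows. ∎

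### C.5. Proof of Lemma 4.3

The empty box contributes $\mathbb E_\mu\Phi_0(v_\pi)^2\le\eta$. Fix a box of order $k\ge1$ and write $F_\pi=F_{\beta,v_\pi}$.

Let $\bar g(\mathbf z)=\prod_ig_{2\Lambda}(z_{i-1},z_i)$. The measure $\bar g\,d\mathbf z$ has mass at most one and is at most $\nu_k$. Define

$$\mathcal K(\mathbf z,\mathbf z')=\mathbb E_{\pi\sim\mu}F_\pi(\mathbf z)F_\pi(\mathbf z').$$

By (6) and Lemma 4.1, this is a positive operator on $L^2(\bar g)$ with norm at most $C^k\eta$ and trace at most $C^k$. Its squared Hilbert–Schmidt norm is thus at most $C^k\eta$, so

$$\iint|\mathcal K(\mathbf z,\mathbf z')|\,\bar g(\mathbf z)\bar g(\mathbf z')\,d\mathbf z\,d\mathbf z'\le C^k\sqrt\eta.\tag{9}$$

By (7), $\mathbb E_\mu\bar{\mathbb E}Z_\beta(v_\pi)^2=\iint\mathcal K\,P$. Here $P(\mathbf z,\mathbf z')$ is the joint density of the path at the $2k$ times $\mathbf t,\mathbf t'$.

Merge these times in increasing order. Let $\vartheta(\mathbf t,\mathbf t')$ be the product of those consecutive gaps that join a time in $\mathbf t$ to a time in $\mathbf t'$. Every other gap, including the one from time zero, is a gap of one of the original chains. Also, deleting points from a chain cannot increase $\sum|\Delta s|^2/\Delta t$. So this sum for the merged chain is at least the average of the two original sums. As all gaps are at most one, Lemma B.1 gives

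$$P(\mathbf z,\mathbf z')\le C^k\vartheta^{-d/2}\,\bar g(\mathbf z)\bar g(\mathbf z').$$

By (9), the region $\{\vartheta\ge\iota\}$ contributes at most $C^k\iota^{-d/2}\sqrt\eta$, for any $\iota>0$.

For the complement, note that $\vartheta\ge\prod_j\mathrm{dist}(t'_j,\mathbf t)^2$. Hence, for each fixed $\mathbf t$,

$$\int\vartheta^{-1/4}d\mathbf t'\le\Big(\int_0^1\mathrm{dist}(t',\mathbf t)^{-1/2}dt'\Big)^k\le(4k)^k .$$

So $\{\mathbf t':\vartheta<\iota\}$ has measure at most $(4k)^k\iota^{1/4}$. On this region use $|F_\pi(\mathbf z)F_\pi(\mathbf z')|\le\frac12(F_\pi(\mathbf z)^2+F_\pi(\mathbf z')^2)$ and the symmetry of $\vartheta$. After integrating out the unused states, the contribution is at most

$$(4k)^k\iota^{1/4}\,C^k\,\mathbb E_\mu\|F_\pi\|^2_{L^2(\bar g)}\le(Ck)^k\iota^{1/4}.$$

Take $\iota=\eta^{1/(d+1)}$ and sum over boxes, using (5). ∎

### C.6. Proof of Lemma 4.4

**Observability.** The integrand of $N$ is a known bounded function of $(t,S_t,A_t)$. Approximate it by smooth compactly supported functions, with geometrically decreasing errors in $L^2(g_\Lambda(z_0,z)\,dz)$. Given the action sequence, the drift is Markov, so Lemma B.1 applies. The approximating integrals therefore converge almost surely under every admissible $(f,\sigma)$. Each of them is an almost sure limit of dyadic Riemann sums. The brackets are integrals against the observed quadratic variation of $S$.

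**Second moment.** Fix $\beta,\pi,\pi'$, and let $m=2k\ge2$. Write $\sum_ix_iN_i=\int\psi(t,S_t,A_t)\cdot dS_t$. Then $|\psi|\le C\|x\|_1$. Consequently $\mathbb E|\mathcal E(x)|^2\le C$ for complex $x$ with $\|x\|_1\le2$. Cauchy's formula on $|x_i|=1/m$ gives

$$\mathbb E\hat Z_\beta(\pi,\pi')^2\le Cm^{2m}.\tag{10}$$

**Mean.** Let $X_1,\dots,X_m$ be the time integrals in $Z_\beta(\pi)Z_\beta(\pi')$, listed like the $N_i$. Averaging over $a\in\{e_1,\dots,e_K\}$ gives

$$\operatorname{avg}_a\psi(z,a)=0,\qquad\int_0^1\operatorname{avg}_a(\psi\cdot f)(t,S_t,a)\,dt=x\cdot X.\tag{11}$$

Let $x$ be real with $\|x\|_1\le1$. By Girsanov's theorem,

$$\mathbb E\,\mathcal E(x)=\mathbb E'\exp\int_0^1(\psi\cdot f)(t,S_t,A_t)\,dt .$$

Under $\mathbb P'$, the action sequence has its original law and the drift is $f+\sigma\sigma^\top\psi$.

Let $\bar{\mathbb P}$ make $S$ a diffusion with drift $\alpha$, independent of the actions, and let $\bar W$ be its Brownian motion. Then $d\mathbb P'/d\bar{\mathbb P}$ is the stochastic exponential of $\int\varphi_t(A_t)\cdot d\bar W_t$, where

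$$\varphi=\sigma^{-1}(f+\sigma\sigma^\top\psi-\alpha).$$

This integrand is bounded, and by (11) it averages to zero over $a$. We make two approximations.

First, under $\bar{\mathbb P}$ and given $S$, the difference $\int\psi\cdot f\,dt-x\cdot X$ is a sum of $1/h$ independent centered terms of size $O(h)$. Since $d\mathbb P'/d\bar{\mathbb P}$ has bounded second moment, the mean absolute difference under $\mathbb P'$ is at most $C\sqrt h$.

Second, averaging over the actions shows that the law of $S$ under $\mathbb P'$ has density $\prod_I(1+\Delta_I)$ relative to its law under $\bar{\mathbb P}$. The product runs over the switching intervals, and

$$\Delta_I=\operatorname{avg}_a\int_I\big(E_t(a)-1\big)\varphi_t(a)\cdot d\bar W_t .$$

Here $E_t(a)$ is the stochastic exponential of $\int\varphi(a)\cdot d\bar W$ started at the left end of $I$. Given the past, $\Delta_I$ has mean zero and second moment at most $Ch^2$. The density thus has second moment at most $(1+Ch^2)^{1/h}\le1+Ch$. So the two laws of $S$ are within $C\sqrt h$ in total variation.

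It follows that the entire function

$$F(x)=\mathbb E\,\mathcal E(x)-\bar{\mathbb E}e^{x\cdot X}$$

satisfies $|F(x)|\le C\sqrt h$ for real $\|x\|_1\le1$. It also satisfies $|F(x)|\le C$ for complex $\|x\|_1\le2$.

For real $\|x\|_1\le1$, apply the two-constants theorem to $\zeta\mapsto F(\zeta x)$ on the disc $|\zeta|<2$ slit along $[-1,1]$. This gives $|F(\zeta x)|\le Ch^c$ for $|\zeta|\le1$. The degree-$m$ homogeneous part $F_m$ therefore satisfies $|F_m(x)|\le Ch^c$.

The coefficient of $x_1\cdots x_m$ in $F$ is $m^m$ times the average of $b_1\cdots b_mF_m(b/m)$ over $b\in\{\pm1\}^m$. Hence

$$\big|\mathbb E\hat Z_\beta(\pi,\pi')-\bar{\mathbb E}[Z_\beta(\pi)Z_\beta(\pi')]\big|\le Cm^mh^c.\tag{12}$$

By (5), $m^m\le2^{CL}$. Summing (12) over $\beta,\pi,\pi'$ proves the first bound. Minkowski's inequality and (10) prove the second. ∎

### C.7. Proof of Theorem 5.1 and Corollary 5.2

**Parameters.** Write Lemma 4.2 as $|V(v)|\le C2^{-c_1L}\|\Phi(v)\|+2^{C_1L}Q(v)^{1/2}$. Set $\varepsilon=2^{-c_1L}$ and $\lambda=2^{2C_1L}/\varepsilon$, and take $L$ large enough that $\varepsilon\le1/2$. By Lemma 4.1 and the AM–GM inequality,

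$$|V(v_\pi)|\le C\varepsilon+\lambda Q(v_\pi)\qquad\text{for all }\pi.\tag{13}$$

By Lemma 4.3, we can choose $\eta=2^{-CL}$ so that

$$\lambda\,\mathbb E_{\pi\sim\mu}Q(v_\pi)\le\varepsilon.\tag{14}$$

Then $\|v_\pi\|_1\le1+C/\eta\le2^{CL}$. Clipping changes the mean of $\hat Q$ by at most $\mathbb E\hat Q^2/\Theta$. By Lemma 4.4, we can therefore choose $h^{-1},\Theta\le2^{CL}$ so that the clipped statistic has mean within $\varepsilon/\lambda$ of $Q(v_\pi)$.

None of these choices depends on $y$ or $\mu$. All scores satisfy $|\hat H|\le\bar\Theta:=2^{C_2L}$ for some $C_2$. Set $\gamma=\bar\Theta^{-1}\sqrt{\ell/n}$.

**One episode.** Let $\mathbb E_i$ condition on the earlier episodes and on $y_i$. Put $H_i=\mathbb E_i\hat H_i$ and $V_i=V_{y_i}$. By (2),

$$|H_i(\pi)-V_i(\pi)+V_i(v_\pi)-\lambda Q(v_\pi)|\le\varepsilon .$$

Together with (13) and (14), this gives

$$H_i(\pi)\ge V_i(\pi)-C\varepsilon\ \text{ for all }\pi,\qquad\langle\mu_i,H_i\rangle\le\langle\mu_i,V_i\rangle+C\varepsilon .\tag{15}$$

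Since audits have probability $\varepsilon$, we also have $\langle\mu_i,V_i\rangle\le\mathbb E_iR_i+2\varepsilon$.

**All episodes.** The standard exponential-weights inequality gives, for every $\pi$,

$$\sum_i\hat H_i(\pi)-\sum_i\langle\mu_i,\hat H_i\rangle\le\frac{\log|\Pi|}\gamma+\frac{\gamma n\bar\Theta^2}2\le2\bar\Theta\sqrt{n\ell}.\tag{16}$$

Apply Azuma's inequality to the $|\Pi|$ martingales with increments $H_i(\pi)-\hat H_i(\pi)$. Apply it also to the martingale with increments $\langle\mu_i,\hat H_i-H_i\rangle+\mathbb E_iR_i-R_i$. With probability at least $1-\delta$, each ends below $C\bar\Theta\sqrt{n\ell}$. On this event, (15) and (16) give

$$\mathrm{Reg}_n\le Cn2^{-c_1L}+C2^{C_2L}\sqrt{n\ell}.$$

Choose $L=\lfloor\log_2(n/\ell)/(4C_2)\rfloor$. If this is too small to be admissible, then $n/\ell\le C$, and the theorem follows from $\mathrm{Reg}_n\le2n$.

For the corollary, fix a maximizer of $J$ and take expectations in (15) and (16). Since $y_i$ is independent of $\mu_i$, we have $\mathbb E\langle\mu_i,V_i\rangle=\mathbb E\langle\mu_i,J\rangle$. Divide by $n$. ∎

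## D. Extended Results for Theorem 5.3

### D.1. Definitions for Theorem 5.3

Name the two actions $\pm1$. Let $\xi_1,\dots,\xi_M:[0,1]\to\{\pm1\}$ be orthonormal, and put $u^j_t=A_t\xi_j(t)$. For $|\varphi|\le1$, let $x_j(\varphi)=\int_0^1\varphi(t,S_t)u^j_t\,dt$. Bessel's inequality gives, on every path,

$$\sum_jx_j(\varphi)^2\le1.\tag{17}$$

In parts (b) and (c), each episode has a hidden *type*. Type $\circ$ has base drift $\tanh s$, and type $\theta\in\{\pm1\}$ has base drift $\theta$. The payoff is $r(s)=\sin2s$.

To fit hidden types into (1), let $y$ be uniform on a large finite set, and assign each value an independent random type once and for all. The $n$ training episodes and one test episode have distinct factor values with probability as close to one as we wish. On that event their types are i.i.d. and unobserved. Our comparison policies do not depend on the assignment. A lower bound for i.i.d. hidden types therefore gives, up to an arbitrarily small loss, the same bound for some fixed assignment.

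### D.2. Technical Lemmas for Theorem 5.3

**Lemma D.1.** Fix a strategy. For $j\le M$, let $\mathbb P_j$ be the law of an episode under some drift bounded by $2$. If $M\ge3$ and $M'=Me^{-3\sqrt{\log M}}$, then $\operatorname{avg}_j\mathbb E_jx_j(\varphi)^2\le1/M'$.

*Proof.* The density of $\mathbb P_j$ relative to the driftless law has $L^q$ norm at most $e^{2q}$. Apply Hölder's inequality jointly over $j$ and the path. Since $|x_j|\le1$, (17) bounds the average by $e^{2q}M^{-1+1/q}$. Take $q=\sqrt{\log M}$. ∎

By Itô's formula,

$$\int_0^1\tanh S_t\,dS_t-\tfrac12\int_0^1\tanh^2S_t\,dt=\log\cosh S_1-\tfrac12 .$$

Under their base drifts, type $\circ$ and an even mixture of the types $\pm1$ therefore give the same path law $P$. Its density relative to Wiener measure is $e^{-1/2}\cosh S_1$. In the mixture, the conditional probability of $\theta$ given the path up to time $t$ is $q_\theta(S_t)=(1+\theta\tanh S_t)/2$.

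The value functions under the base drifts are

$$v^\theta(t,s)=e^{-2(1-t)}\sin\big(2s+2\theta(1-t)\big),\qquad v^\circ=\sum_\theta q_\theta v^\theta .$$

Define $\zeta^0=\partial_sv^\circ$ and $\zeta^1=\sum_\theta q_\theta\,\partial_sv^\theta$.

**Lemma D.2.** Add $\rho u^j_t$ to the base drift, where $|\rho|\le1$. Uniformly over strategies, the expected payoff is

$$\mathbb E_Pr(S_1)+\rho\,\mathbb E_P\int_0^1u^j_t\,\zeta^i(t,S_t)\,dt+O(\rho^2),$$

with $i=0$ for type $\circ$ and $i=1$ for the mixture. Moreover, $\zeta^1<0<\zeta^0$ on a nonempty open set.

*Proof.* By Itô's formula, the payoff changes by $\rho\,\mathbb E\int u^j_t\,\partial_sv(t,S_t)\,dt$, where $v$ is the value function of the episode's type. By Pinsker's inequality, evaluating this expectation at $\rho=0$ changes the expression by $O(\rho^2)$. In the mixture, then condition on the seed and the path up to time $t$.

For the last claim, put $\tau=1-t$. Then

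$$\zeta^1(t,0)=2e^{-2\tau}\cos2\tau,\qquad\zeta^0(t,0)=e^{-2\tau}(2\cos2\tau+\sin2\tau).$$

Take $\tau$ slightly above $\pi/4$ and use continuity. ∎

### D.3. Proof of Theorem 5.3

**Part (a).** Environment $j$ has drift $u^j_t$ and payoff $\sin S_1$. Let $\Pi=\{\xi_1,\dots,\xi_M\}$. Then $J_j(\xi_j)=e^{-1/2}\sin1>1/2$.

For any fixed strategy, Itô's formula gives $J_j=\mathbb E_jx_j(\varphi)$ with $\varphi=e^{-(1-t)/2}\cos s$. By Lemma D.1, the average of $J_j$ over $j$ is at most $M'^{-1/2}$.

For a payoff-only learner, $S_1$ given the actions has law $N(x_j(1),1)$. Compare the learner's observations under zero drift with those in environment $j$. By the chain rule and (17), the KL divergence averages at most $n/(2M)$ over $j$. By Pinsker's inequality, the output has average value at most $M'^{-1/2}+\sqrt{n/M}$. For $n\le M/16$ and large $M$, the average error exceeds $1/5$.

**Part (b).** Environment $(0,j)$ has drift $\tanh s+\rho u^j_t$. Environment $(1,j)$ has drift $\theta+\rho u^j_t$, with a uniform hidden type $\theta$. Let $\Pi$ consist of the policies $\pi^{i,j}=\xi_j(t)\operatorname{sign}\zeta^i(t,s)$, with $\operatorname{sign}0=1$.

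By Lemma D.2, any strategy's shortfalls against $\pi^{0,j}$ and $\pi^{1,j}$, in their respective environments, sum to at least

$$\rho\,\mathbb E_P\int_0^1\big(|\zeta^0|+|\zeta^1|-|\zeta^0+\zeta^1|\big)\,dt-C\rho^2 .$$

The expectation is positive. Fix $\rho>0$ small enough that this expression is a constant $c_*>0$.

By Girsanov's theorem, the two episode laws have densities relative to the driftless law equal to a common factor times

$$\cosh(S_1)\,e^{-\rho x_j(\tanh)}\qquad\text{and}\qquad\cosh\big(S_1-\rho x_j(1)\big).$$

Their log-ratio is at most $|x_j(\tanh)|+|x_j(1)|\le2$ in absolute value. By Lemma D.1, the squared Hellinger distance averages at most $C/M'$ over $j$, for any strategy chosen independently of $j$.

Given a fixed design, the episodes are independent, and squared Hellinger distance is subadditive. So for some $j$, the two data laws are within $C\sqrt{n/M'}$ in total variation. The two errors then sum to at least $c_*-C\sqrt{n/M'}$, which proves (b).

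**Part (c).** In environment $j$, an episode has drift $\tanh s+\rho u^j_t$ with probability $1/2$. It has drift $\theta-\rho u^j_t$ with probability $1/4$ for each $\theta=\pm1$. Let

$$\zeta=(\zeta^0-\zeta^1)/2,\qquad M=\lceil\rho^{-2}\rceil,\qquad\Pi=\{\xi_j\operatorname{sign}\zeta:j\le M\}.$$

Then $|\zeta|\le1$ and $c_*:=\mathbb E_P\int|\zeta|\,dt>0$. By Lemma D.2, a strategy falls short of the $j$th policy by

$$\rho\big(c_*-\mathbb E_Px_j(\zeta)\big)+O(\rho^2).\tag{18}$$

Put $N=\int u^j_t\,dS_t$. The density of one episode relative to $P$ is

$$\mathcal L_j=\tfrac12e^{-\rho^2/2}\big(e^{\rho N+a}+e^{-\rho N+b}\big)=e^{(a+b-\rho^2)/2}\cosh\Big(\rho N+\frac{a-b}2\Big),$$

where $a=-\rho x_j(\tanh)$ and $b=\log\big(\cosh(S_1+\rho x_j(1))/\cosh S_1\big)$. Note that $|b|\le\rho|x_j(1)|$. Hence $\mathcal L_j\ge c$ and

$$|\mathcal L_j-1|\le C\big(|a|+|b|+\rho^2(1+N^2)e^{|N|}\big).$$

Under $P$, the variable $N$ is within one of a standard Gaussian. So, by (17), for every strategy,

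$$\operatorname{avg}_j\mathbb E_P[-\log\mathcal L_j]\le C\operatorname{avg}_j\mathbb E_P(\mathcal L_j-1)^2\le C(\rho^2/M+\rho^4)\le C\rho^4 .$$

Now consider any adaptive learner. By the chain rule and Pinsker's inequality, its data in environment $j$ are on average within $C\sqrt n\rho^2$ in total variation of its data under $P$.

Under $P$, the output does not depend on $j$. By (17), the average of $\mathbb E_Px_j(\zeta)$ for that output is at most $M^{-1/2}\le\rho$. By (18), the average error is therefore at least

$$\rho\big(c_*-C\rho-C\sqrt n\rho^2\big).$$

Taking $\rho$ to be a small constant times $n^{-1/4}$ proves (c). ∎
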